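# MOTHS: Cost-sensitive Thresholding That Never Penalizes a Better Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thresholding wrapper uses a validation set to make a scoring classifier cost-sensitive. We ask whether a classifier with a uniformly higher ROC curve is still at least as good after wrapping. For THORS it need not be: every regular score is dominated by another on which THORS pays more, by order $n^{-1/2}$. We propose *MO*notone *TH*resholding on order *S*tatistics (MOTHS), whose expected cost respects ROC dominance exactly, at every validation size $n$ and cost ratio. It runs in $O(n\log n)$ time, and its expected cost exceeds the optimum $C^*$ by $O(\sqrt{C^*/n}+1/n)$, the minimax order. A variant has a high-probability guarantee. Conversely, every monotone wrapper with this worst-case rate has excess cost of order $\sqrt{C^*/n}$ at every regular score. Monotonicity is therefore compatible with the optimal worst-case rate, but it rules out fast rates.

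## 1 Introduction

In fraud detection and medical screening, a missed positive costs much more than a false alarm. Wrapper methods adapt an existing classifier to such costs without changing its internals. Some resample the data (Zadrozny et al., 2003), and others move the decision threshold (Elkan, 2001; Sheng and Ling, 2006). THORS (Tian and Zhang, 2018) returns the order statistic of the validation scores that has the least empirical cost.

The base classifier is usually chosen separately, by comparing ROC curves. A curve that lies above another gives at most the same optimal cost for every cost matrix (Provost and Fawcett, 2001). Blackwell dominance has similarly been used to characterize harmless model updates (*The Do-No-Harm Contract*, arXiv:2612.42330). These are population statements, whereas a wrapper must estimate its threshold. This leaves a basic question.

> With a validation set of fixed size, can a wrapper guarantee that a better classifier never has a larger expected cost? What must it give up?

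A threshold of fixed rank, as in Tong et al. (2018), gives the guarantee but does not converge to the optimal cost. We know of no earlier consistent wrapper shown to give it. Work on monotone learning (Loog et al., 2019; Bousquet et al., 2022) concerns a different order: it fixes the distribution and increases the sample size. Without any monotonicity requirement, the optimal excess is of order $\sqrt{C^*/n}+1/n$; see Devroye et al. (1996, Chapter 14) for lower bounds and Mathiasen et al. (2026) for general VC classes. We attain this order with exact monotonicity, and we show that monotonicity makes it the rate at every regular score.

Our starting point is a known device. Cover (1965) constructed predictors with a prescribed loss on every label sequence; see Rakhlin and Sridharan (2016). Dughmi et al. (2024) expressed the optimal leave-one-out error through Rademacher complexity. For equal costs, Zou (2026) analyzes a leave-one-out predictor by corrupting labels and differentiating in the corruption rate. Our Lemma 2 is a cost-weighted, penalized form of that computation. What is new is its connection to ROC dominance, the constructions that adapt to $C^*$ without losing monotonicity, and the pointwise lower bounds.

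Section 2 describes the algorithm and Section 3 its properties. Section 4 gives two worked examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 The MOTHS Algorithm

### 2.1 Cost Matrix and ROC Dominance

A false negative costs $1$, a false positive costs $\beta\in(0,1]$, and correct decisions cost nothing. Let $P$ be the law of the score and label $(S,Y)$. It has class probabilities $\pi_0,\pi_1>0$ and continuous class-conditional distribution functions $F_0,F_1$. A threshold $t\in[-\infty,\infty]$ predicts $1$ when $S>t$. Write

$$C_P(t)=\pi_1F_1(t)+\beta\pi_0\{1-F_0(t)\},\qquad C^*(P)=\min_t C_P(t).$$

The ROC curve is $\mathrm{ROC}_P(v)=1-F_1(F_0^{-1}(1-v))$, $0<v<1$, with the left-continuous quantile function. We write $P\succeq Q$ if the class probabilities agree and $\mathrm{ROC}_P\ge \mathrm{ROC}_Q$. Concavity is not assumed.

A *wrapper* maps $n$ independent validation instances, and possibly independent random numbers, to a classifier of the score. Let $R_n(P)$ be its expected cost on a new instance, and let $\mathcal E_n(P)=R_n(P)-C^*(P)$ be its excess. The wrapper is *monotone* if, for every $n$,

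$$P\succeq Q\quad\Longrightarrow\quad R_n(P)\le R_n(Q).$$

The labels of $r$ instances, listed by increasing score, form a *word* $y\in\{0,1\}^r$. The *cut* $k\in\{0,\dots,r\}$ predicts $0$ on the first $k$ instances and $1$ on the rest. Its cost and the least cost are

$$L_k(y)=\sum_{i\le k}y_i+\beta\sum_{i>k}(1-y_i),\qquad L^*(y)=\min_k L_k(y).$$

THORS minimizes $L_k$ over $1\le k\le n$ and returns the $k$-th smallest validation score.

### 2.2 Thresholding on Corrupted Labels

Improving the ranking can only lower the in-sample minimum $L^*$. We therefore look for a threshold whose test cost equals the in-sample minimum plus a constant, in expectation. Put $\theta=\beta/(1+\beta)$. The anchor and penalty below are needed only in Section 2.3.

**Algorithm 1 (corrupted-label threshold).**

*Input:* a labeled sample, an anchor threshold $a$, and a penalty $\eta\ge0$.

1. Draw $u$ uniformly from $[0,1]$. Independently keep each label with probability $u$, and otherwise redraw it from Bernoulli$(\theta)$. Call the resulting word $\tilde y$.
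2. Let $c$ be the number of scores at most $a$. Set $\tilde L_k=L_k(\tilde y)+\eta|k-c|$.
3. With $j(s)$ the number of scores strictly below $s$, set
$$G(s)=\min_{k\le j(s)}\tilde L_k-\min_{k\ge j(s)}\tilde L_k+\eta\big(\mathbf 1\{s\le a\}-\mathbf 1\{s>a\}\big).$$
4. Draw $\xi$ uniformly from $[-\beta,1]$. Return $\hat t=\inf\{s:G(s)\le\xi\}$.

The function $G$ is a nonincreasing, left-continuous step function. Hence $G(s)\le\xi$ exactly when $s>\hat t$, and $\hat t$ is a sample score, the anchor, or $\pm\infty$.

**Theorem 1.** *Let $W_k$ be a random walk from $0$ with steps $-1$ and $\beta$, of probabilities $\theta$ and $1-\theta$. Put $\kappa_r=E\max_{0\le k\le r}W_k$. With $\eta=0$, Algorithm 1 satisfies, for every $P$,*

$$R_n(P)=\frac{E L^*(y)+\kappa_{n+1}}{n+1},\tag{1}$$

*where $y$ is the word of $n+1$ independent instances from $P$. The algorithm is monotone, and $\mathcal E_n(P)\le\sqrt{\beta/(n+1)}$.*

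### 2.3 Anchoring at the Break-even Point

The constant in (1) is paid even by a perfect classifier. To reduce it, we pull the threshold toward the *break-even* order statistic, at which the two error counts are equal. The strength of the pull is estimated from the data.

**Algorithm 2 (MOTHS).**

*Input:* the validation set and $\beta$.

1. Delete each negative instance independently with probability $1-\beta$. Let $m$ instances remain. Use equal costs from now on.
2. The first $p=\lfloor m/2\rfloor$ of them, in sampling order, form the *anchor set*. If it has $p_0$ negatives, let $a$ be its $p_0$-th smallest score, with $a=-\infty$ if $p_0=0$.
3. Assign each other instance to the *tuning set* or the *main set* by a fair coin. Let $B$ be the number of tuning instances misclassified by $a$.
4. Put $\eta=(B+36)^{-1/2}$. With probability $6\eta$, return $a$. Otherwise run Algorithm 1 on the main set, with cost ratio $1$, anchor $a$ and penalty $\eta$.

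Step 1 is the rejection sampling of Zadrozny et al. (2003). A better ranking changes both $a$ and $\eta$, and either change can raise the cost of Algorithm 1. Returning the anchor with probability $6\eta$ compensates for both effects.

## 3 Properties

### 3.1 Monotonicity and Upper Bound

**Theorem 2.** *MOTHS is monotone. For every $P$, $n$ and $\beta$,*

$$\mathcal E_n(P)\le 26\sqrt{\frac{C^*(P)}{n+1}}+\frac{50}{n+1}.$$

The algorithm needs no knowledge of $C^*$ or of the class probabilities. The constants do not depend on the imbalance of the classes or costs.

### 3.2 Time Complexity

After one sort, all values of $G$ come from a forward and a backward scan. Both algorithms therefore take $O(n\log n)$ time, as THORS does. So does the variant below.

### 3.3 A High-probability Bound

Fix $\delta\in(0,1)$ and put $\lambda=\log\{8(n+2)^3/\delta\}$. Perform steps 1–3 of MOTHS. Let $B^*$ be the least number of tuning errors of any threshold, and set

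$$g=\min\Big\{B,\;B^*+\big\lceil4\sqrt{(B+\lambda)\lambda}\,\big\rceil\Big\}.$$

Replace step 4 by three branches.

- With probability $\delta/4$, return $a$.
- With probability $\delta/4$, return a uniform draw from the list consisting of the tuning scores, the main scores and $\pm\infty$.
- Otherwise perform the following *scan*.

If $g=B$, the scan returns $a$. If $g<B$, it moves from $a$ toward the side containing the leftmost best cut of the tuning set. It passes the main instances one by one, reversing the prediction for each. It returns the score of the first instance at which the number of main errors has fallen by $B-g$. If there is no such instance, it *fails* and returns the infinite threshold on that side.

**Theorem 3.** *This variant is monotone. For a universal constant $K_0$ and every $P$, with probability at least $1-\delta$ its threshold satisfies*

$$C_P(\hat t)\le C^*(P)+K_0\Big(\sqrt{C^*(P)\lambda/n}+\lambda/n\Big).$$

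For $\delta\le1/(n+1)$ we have $\lambda=O(\log(1/\delta))$, which is the usual order for unrestricted wrappers.

### 3.4 Lower Bounds

Call $P$ *regular* if $0<C^*(P)<\min(\pi_1,\beta\pi_0)$ and all optimal thresholds give the same operating point. In words, the score is useful but imperfect, and its best pair of error rates is unique.

**Theorem 4.** *Let $P$ be regular and put $c_*=C^*(P)$.*

*(a) Let $K>0$. Suppose that, for all large $n$, a wrapper has $\mathcal E_n(Q)\le K\sqrt{c_*/n}$ for every $Q\succeq P$ with concave ROC curve. Then for all large $n$ there is $P_n\succeq P$, with concave ROC curve and $C^*(P_n)=c_*$, such that*

$$\mathcal E_n(P_n)\ge\tfrac12Ke^{-5120K^2}\sqrt{c_*/n}.$$

*If the wrapper is monotone, $\mathcal E_n(P)$ obeys the same lower bound.*

*(b) Let $Q$ be regular, with the same class probabilities and optimal cost as $P$ but a different optimal operating point. Suppose both error rates are positive at both optimal points. Then every monotone wrapper has*

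$$\liminf_{n\to\infty}\sqrt n\,\{\mathcal E_n(P)+\mathcal E_n(Q)\}>0.$$

MOTHS satisfies the hypothesis of (a) with $K=27$. Among monotone wrappers with its worst-case guarantee, it is thus asymptotically optimal up to a universal factor at each regular $P$. Part (b) needs no worst-case hypothesis. At each cost level, a monotone wrapper can be $o(n^{-1/2})$ at no more than one interior operating point.

**Theorem 5.** *For every regular $P$, THORS has $\mathcal E_n(P)=o(n^{-1/2})$. Moreover, there are $\rho>0$ and laws $P_n\succeq P$ with concave ROC curves such that THORS has*

$$R_n(P_n)\ge R_n(P)+\rho/\sqrt n\quad\text{for all large }n.$$

The order $n^{-1/2}$ is the largest possible, since it also bounds the worst-case excess of THORS.

## 4 Case Studies

Both examples are calculations. No experiments were run.

### 4.1 Six Instances

Let $1/2<\beta<1$. One classifier ranks six instances as $011010$. A second corrects the last pair and gives $011001$. Hold out each instance in turn and run THORS on the other five. The costs are as follows.

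| Held-out position | 1 | 2 | 3 | 4 | 5 | 6 | Total |
|---|---|---|---|---|---|---|---|
| Worse ranking, $011010$ | 0 | 0 | 0 | $\beta$ | 0 | $\beta$ | $2\beta$ |
| Better ranking, $011001$ | 0 | 1 | 1 | $\beta$ | $\beta$ | 0 | $2+2\beta$ |

The correction more than doubles the cost, because it makes a suboptimal cut good enough to be selected. By Lemma 2, Algorithm 1 with $\eta=0$ has total $2\beta+\kappa_6$ under both rankings.

### 4.2 Income Data

The income study of Tian and Zhang (2018) uses 13,024 validation instances, 6,512 test instances, and costs 100 and 10. In this design, Theorem 1 bounds the expected excess on the test set by

$$6512\cdot100\sqrt{0.1/13025}<1805$$

for every continuous score. The THORS costs reported there range from 29,419 to 35,689.

## 5 Discussion

Empirical cost minimization does not preserve ROC dominance. A randomized order statistic can preserve it exactly, with the same order of running time and the minimax order of excess cost. The unavoidable price is the loss of fast rates, because an easy score must be charged at least as much as the hardest score that dominates it.

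Three questions remain open. Our upper and lower constants are far apart. We do not know whether the $\log n$ in Theorem 3 is needed when $\delta$ is fixed. Finally, we order expected costs, and do not know whether a consistent wrapper can order the whole distribution of the cost.

## Appendix: Proofs

### Two Lemmas

A *swap* exchanges a positive instance with a negative instance immediately above it. A swap at positions $i,i+1$ lowers $L_i$ by $1+\beta$ and leaves every other $L_k$ unchanged.

**Lemma 1.** *If $P\succeq Q$, i.i.d. samples of equal size from the two laws can be coupled so that their labels agree and, almost surely, the ranking under $P$ is obtained from the ranking under $Q$ by swaps.*

*Proof.* Draw labels $Y_i$ and independent uniforms $U_i$. Under $P$ assign the scores $S_i=F_{Y_i}^{-1}(U_i)$, and do likewise under $Q$. Almost surely there are no ties, and the order within each class is that of the $U_i$. For a positive $i$ and a negative $j$,

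$$S_i\le S_j\iff U_i\le 1-\mathrm{ROC}_P(1-U_j).$$

So each positive has at least as many negatives below it under $P$ as under $Q$. Move the positives up to their new places, starting with the highest. ∎

The *leave-one-out cost* of a rule on $r$ instances is the sum, over the instances, of its expected cost on each when run on the other $r-1$. For i.i.d. instances its mean is $rR_{r-1}(P)$.

**Lemma 2.** *Take $r$ instances with distinct scores and word $y$, of which $c$ have scores at most $a$. Put $\psi(y)=\min_k\{L_k(y)+\eta|k-c|\}$, and let $\zeta$ be a word of $r$ independent Bernoulli$(\theta)$ labels. The leave-one-out cost of Algorithm 1 is*

$$\Psi_\eta(y,c)=\psi(y)+r\theta-E\psi(\zeta).\tag{A.1}$$

*Proof.* Leave out position $i$, whose score is $s$. Fix the corrupted labels of the other instances. In the notation of the run on those instances, put

$$V_0=\min_{k\ge i-1}\tilde L_k+\eta\mathbf 1\{s>a\},\qquad V_1=\min_{k\le i-1}\tilde L_k+\eta\mathbf 1\{s\le a\}.$$

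The penalty charges $\eta$ for each instance on which a cut disagrees with the anchor. Reinserting instance $i$ with label $1$ therefore gives $\psi=\min(V_0+1,V_1)$. With label $0$ it gives $\psi=\min(V_0,V_1+\beta)$.

The first value minus the second, $D_i$, is $G(s)=V_1-V_0$ clipped to $[-\beta,1]$. The algorithm thus predicts $1$ with probability $(1-D_i)/(1+\beta)$. For either true label $y_i$, its expected cost is $\theta+(y_i-\theta)D_i$.

Let $y^u$ be the whole word corrupted with retention probability $u$. Its coordinates are independent with means $\theta+u(y_i-\theta)$. Hence

$$\frac{d}{du}E\psi(y^u)=\sum_i(y_i-\theta)E[D_i\mid u].$$

Integrating over $[0,1]$ gives (A.1), since $y^1=y$ and $y^0$ is distributed as $\zeta$. ∎

### Proof of Theorem 1

We have $EL_0(\zeta)=r\theta$, and $L_0(\zeta)-L_k(\zeta)$ is the walk $W_k$. Thus $r\theta-EL^*(\zeta)=\kappa_r$, and Lemma 2 with $r=n+1$ gives (1). Swaps do not increase $L^*$, so Lemma 1 gives monotonicity.

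Evaluating the sample at an optimal population threshold gives $EL^*(y)\le rC^*(P)$. The steps of $W$ have mean $0$ and variance $\beta$, so $EW_k^+\le\sqrt{\beta k}/2$. The random-walk identity $\kappa_r=\sum_{k=1}^r EW_k^+/k$ (Kac, 1954) now gives $\kappa_r\le\sqrt{\beta r}$. ∎

### Proof of Theorem 2

**Step 1: reduction to equal costs.** Put $Z=\pi_1+\beta\pi_0$. Then $m\sim\mathrm{Bin}(n,Z)$. Given $m$, the retained instances are i.i.d. with the same $F_0,F_1$ and positive-class probability $\pi_1/Z$. If $e(t)$ is the error probability under this new law, then $C_P(t)=Ze(t)$.

The reduction preserves dominance, and the law of $m$ depends only on $n$, $\beta$ and the class probabilities. Also $E[1/(m+1)]\le1/\{(n+1)Z\}$. By Jensen's inequality, it suffices to treat $\beta=1$ and each fixed $m\ge0$. Write $e^*=\min_t e(t)$.

With equal costs, every instance between two cuts is misclassified by one of them. Hence

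$$|k-c|\le L_k+L_c.\tag{A.2}$$

**Step 2: two elementary moves.** Add the test instance to the instances outside the anchor set. This gives $M=m-p+1$ instances, with word $y$, of which $c$ lie below $a$. Hold the anchor set fixed and let $\Lambda(y,c)$ be the leave-one-out cost over these $M$ instances. The expected test error is $E\Lambda(y,c)/M$.

Apply Lemma 1 to all $m+1$ instances. A swap within the anchor set changes neither $p_0$ nor the positions occupied by that set. It therefore leaves $(y,c)$ unchanged. Only two kinds of swap can change $(y,c)$.

- *Inner swap:* neither instance is in the anchor set. Then $y$ undergoes a swap on one side of the cut $c$.
- *Crossing:* one instance is the anchor itself and the other is outside the anchor set. Then $y$ is unchanged, and $c$ moves by one so that a misclassified instance becomes correctly classified.

We must show that neither move increases $\Lambda$.

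**Step 3: a formula for $\Lambda$.** Toss the fair coins for all $M$ instances. Let $w$ be the main word and $c'$ its anchor cut. Let $A=L_{c'}(w)$ and $B$ be the anchor's main and tuning error counts. Put $\eta_b=(b+36)^{-1/2}$ and

$$H_b=(1-6\eta_b)\Psi_{\eta_b}(w,c')+6\eta_bA.$$

The prediction at a held-out instance does not depend on its own coin. We may therefore sum over main instances only and multiply by two. Lemma 2 gives

$$\Lambda(y,c)=2E_{\rm coins}H_B.\tag{A.3}$$

By (A.1), $\Psi_\eta$ does not increase under a swap of $w$. It changes by at most $2\eta$ when $c'$ moves by one. Being a cost, it is nonnegative.

Let $\eta\ge\eta'\ge0$. A cut $k$ minimizing $L_k(w)+\eta'|k-c'|$ has $L_k(w)\le A$, so $|k-c'|\le2A$ by (A.2). Since $E\psi(\zeta)$ is nondecreasing in the penalty, $\Psi_\eta-\Psi_{\eta'}\le2(\eta-\eta')A$. Consequently

$$\begin{aligned}H_b-H_{b+1}&=(1-6\eta_b)(\Psi_{\eta_b}-\Psi_{\eta_{b+1}})+6(\eta_b-\eta_{b+1})(A-\Psi_{\eta_{b+1}})\\&\le8(\eta_b-\eta_{b+1})A.\end{aligned}\tag{A.4}$$

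Whenever $A$ and $B$ divide a fixed number of items by fair coins, comparison of binomial coefficients gives, for any function $f$,

$$E[Af(B)]=E[Bf(B-1)].\tag{A.5}$$

**Step 4: monotonicity.** Keep the coins attached to the instances. An inner swap preserves $A$, $B$ and $c'$, and either preserves or swaps $w$. So it does not increase (A.3).

For a crossing, let $A$ and $B$ count the errors other than the crossing instance. There are two equally likely cases.

- If that instance is in the main set, $H$ falls by at least $6\eta_B-2\eta_B=4\eta_B$.
- If it is in the tuning set, the index changes from $B+1$ to $B$. By (A.4), $H$ rises by at most $8(\eta_B-\eta_{B+1})A$.

For $b\ge1$ we have $b(\eta_{b-1}-\eta_b)=b\eta_b\{\sqrt{1+1/(b+35)}-1\}\le\eta_b/2$. By (A.5),

$$8E[A(\eta_B-\eta_{B+1})]=8E[B(\eta_{B-1}-\eta_B)]\le4E\eta_B.$$

The expected rise is at most the expected fall. This proves monotonicity.

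**Step 5: the error of the anchor.** In a word with $q$ zeros, cut $q$ makes equally many false positives and false negatives. Any other cut makes at least as many errors of one of these types. Hence

$$L_q\le2L^*.\tag{A.6}$$

Now run the anchor rule with one instance of the word left out. A positive at position $i$ is misclassified exactly when $i\le q$, and a negative exactly when $i\ge q$. The leave-one-out cost is thus at most $L_q+1$. Using words of length $p+1$, we get

$$\bar e:=Ee(a)\le2e^*+1/(p+1).$$

**Step 6: the cost bound.** With equal costs, the constant in (A.1) is

$$E\max_k\{L_c(\zeta)-L_k(\zeta)-\eta|k-c|\}.$$

On either side of $c$, the difference $L_c-L_k$ is a simple random walk $W_j$. Since $\cosh(2\eta)\le e^{2\eta^2}$, the process $\exp\{2\eta(W_j-\eta j)\}$ is a supermartingale. Thus $\sup_j(W_j-\eta j)$ exceeds $x$ with probability at most $e^{-2\eta x}$. Adding the two sides, the constant is at most $1/\eta$.

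Evaluating $\psi$ at a best cut of $w$ and using (A.2) now gives

$$H_B\le L^*(w)+8\eta_BA+1/\eta_B.$$

Here $EL^*(w)\le Me^*/2$ and $EB=M\bar e/2$. Also $1/\eta_B\le\sqrt B+6$, and (A.5) gives $E[A\eta_B]\le E\sqrt B$. By (A.3) and Jensen's inequality, the expected test error is at most

$$e^*+9\sqrt{2\bar e/M}+12/M.$$

Both $M$ and $p+1$ are at least $(m+1)/2$. By Step 5, the excess is at most

$$9\sqrt8\,\sqrt{\frac{e^*}{m+1}}+\frac{9\sqrt8+24}{m+1}.$$

Since $9\sqrt8<26$, Step 1 completes the proof. ∎

### Proof of Theorem 3

We use the reduction and the two moves of Steps 1 and 2 above.

**The scan rarely fails.** Fix a word of length at most $M$ and its anchor cut $c$, and split it by fair coins. For a cut $k\ne c$, let $d=|k-c|$. Let $d'$ of these $d$ instances belong to the tuning set.

Consider two quantities: $d-2d'$, and the fall in tuning errors minus the fall in main errors when the cut moves from $c$ to $k$. Each is a sum of $d$ independent signs. By Hoeffding's inequality, outside an event of probability at most $2Me^{-\lambda}$, both are at most $\sqrt{2d\lambda}$ for all $k$. In that case $d-2d'\le d/2+\lambda$, so $d\le4d'+2\lambda$.

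If $g<B$, choose $k$ to induce the leftmost best tuning cut. By (A.2), $d'\le2B$, so $\sqrt{2d\lambda}\le4\sqrt{(B+\lambda)\lambda}$. At $k$, the main errors have therefore fallen by at least

$$B-B^*-4\sqrt{(B+\lambda)\lambda}\ge B-g.$$

The error count moves in unit steps, so the scan succeeds. Its failure probability is thus at most $2Me^{-\lambda}$.

**Monotonicity.** Whether the scan passes an instance depends only on the tuning set and on the main instances passed before it. Its leave-one-out cost $H$ on the main word is therefore the error count where the scan of the full main word ends. On success, $H=A-B+g$. On failure, $0\le H-(A-B+g)\le M$.

Since $E_{\rm coins}A=E_{\rm coins}B$, the argument for (A.3) gives

$$\Lambda_{\rm scan}(y,c)=2E_{\rm coins}\,g+\varepsilon(y,c),\qquad 0\le\varepsilon(y,c)\le4M^2e^{-\lambda}\le\frac{\delta}{2(M+1)},$$

where we used $M\le n+1$. Neither move increases $B$ or $B^*$, so neither increases $g$. Each move therefore raises $\Lambda_{\rm scan}$ by at most $\delta/\{2(M+1)\}$.

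The other two branches contribute

$$\frac\delta4L_c(y)+\frac{\delta}{4(M+1)}\sum_{k=0}^ML_k(y)$$

to $\Lambda$. An inner swap lowers this by $\delta/\{2(M+1)\}$, and a crossing lowers it by $\delta/4$. Either amount covers the possible rise, so the variant is monotone.

**The cost bound.** If $nZ\le8\lambda$, every threshold costs at most $Z\le8\lambda/n$. Otherwise, Chernoff's inequality gives $m\ge nZ/2>2$ except with probability $e^{-\lambda}$. Condition on such an $m$.

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Take $r$ i.i.d. observations and a class of events with growth function $\Pi$. With probability at least $1-\alpha$, the count $N$ of every event satisfies

$$\big|\sqrt N-\sqrt{EN}\big|\le2\sqrt{\log\{8\Pi(2r)/\alpha\}}.$$

For threshold errors, $\Pi(2r)\le2r+1$. Apply this with $\alpha=\delta/12$ to the anchor, tuning and main error counts, treating the coins as part of the observations. The right side is $O(\sqrt\lambda)$. All implied constants are universal.

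The tuning and main counts at $t$ have mean $\mu(t)=(m-p)e(t)/2$. The anchor-set count has mean between $\mu(t)$ and $2\mu(t)$. Put $\mu^*=\min_t\mu(t)$ and $\Delta=\sqrt{\mu^*\lambda}+\lambda$.

By (A.6) and the deviation bound, $\mu(a)=O(\mu^*+\lambda)$. Hence $A$ and $B$ both equal $\mu(a)+O(\Delta)$. Also $B^*\le\mu^*+O(\Delta)$, and so $g\le\mu^*+O(\Delta)$. A successful scan returns a threshold whose number of main errors is at most

$$A-B+g+1\le\mu^*+O(\Delta).$$

The deviation bound then gives $\mu(\hat t)\le\mu^*+O(\Delta)$. Multiplying by $2Z/(m-p)$ and using $m\ge nZ/2$ gives the stated inequality.

The exceptional events are the two other branches, the three deviation events, a small $m$, and a failed scan. Their total probability is at most $\delta/2+\delta/4+(2M+1)e^{-\lambda}<\delta$. ∎

### Proof of Theorem 4

We use Le Cam's two-point method, with both hypotheses chosen to dominate the given laws.

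**A family of laws.** For $0<z<\beta\pi_0$, put

$$x_P(z)=\pi_1\{1-\mathrm{ROC}_P(z/(\beta\pi_0))\}.$$

Then $z+x_P(z)$ is the cost of a threshold with false-positive cost $z$. Dominance $P'\succeq P$ means $x_{P'}\le x_P$. Let $z_P\le c_*$ be the optimal false-positive cost. By regularity and compactness of $[-\infty,\infty]$, the function $z+x_P(z)-c_*$ is bounded away from zero outside any neighborhood of $z_P$.

Conversely, let $x$ be a continuous, piecewise linear, convex, nonincreasing function on $[0,\beta\pi_0]$, with $x(0)<\pi_1$ and $x(\beta\pi_0)=0$. Define a law $P[x]$ through the variable $z=-S$. On $[0,\beta\pi_0]$, negatives have sub-density $1/\beta$ and positives have sub-density $-x'$. The remaining positive mass is uniform on $[-1,0]$.

Then $x_{P[x]}=x$, the ROC curve is concave, and the Bayes rule is a threshold. On $[0,\beta\pi_0]$, this rule predicts $1$ where $x'<-1$. Disagreeing with it costs $|1+x'|$ per unit length.

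Suppose two such functions $x_1,x_2$ have slopes $-1+\gamma$ and $-1-\gamma$, in either order, on an interval $J$. Let $\omega$ be the fraction of $J$ on which the wrapper's output disagrees with the Bayes rule of $P[x_1]$. With $E_i$ denoting expectation under $P[x_i]$,

$$\mathcal E_n(P[x_1])\ge\gamma|J|\,E_1\omega,\qquad \mathcal E_n(P[x_2])\ge\gamma|J|\,(1-E_2\omega).$$

Write $\chi^2=\chi^2(P[x_2]\,\|\,P[x_1])$. Cauchy–Schwarz gives $(E_2\omega)^2\le(1+\chi^2)^nE_1\omega$. Therefore

$$\mathcal E_n(P[x_2])\le\tfrac12\gamma|J|\quad\Longrightarrow\quad\mathcal E_n(P[x_1])\ge\tfrac14\gamma|J|e^{-n\chi^2}.\tag{A.7}$$

**Part (a).** Put $\gamma=16K/\sqrt{nc_*}$ and

$$x_1(z)=\big[c_*-z+\gamma(|z-z_P|-c_*/8)_+\big]_+.$$

For large $n$, this function has the required form, $P[x_1]\succeq P$, and $C^*(P[x_1])=c_*$. Its first zero $\bar z$ is at least $c_*$ and tends to $c_*$. Set $x_2=x_1-2\gamma T$, where

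$$\begin{array}{lll}T(z)=\min\{z,4(\bar z-z)\}_+,&J=[5c_*/8,\,3c_*/4],&\text{if }z_P\le c_*/2,\\[2pt] T(z)=\min\{4z,\bar z-z\}_+,&J=[c_*/4,\,3c_*/8],&\text{otherwise.}\end{array}$$

For large $n$, the function $x_2$ is convex and decreasing on $[0,\bar z]$ and vanishes thereafter. Also $x_2(0)=x_1(0)$ and $x_2\le x_1$. The slopes on $J$ are as required, and

$$\chi^2=\int_0^{\bar z}\frac{4\gamma^2T'(z)^2}{|x_1'(z)|}\,dz\le\frac{16\gamma^2\bar z}{1-\gamma}\le20\gamma^2c_*=\frac{5120K^2}{n}.$$

Since $P[x_2]\succeq P$, the hypothesis gives $\mathcal E_n(P[x_2])\le K\sqrt{c_*/n}=\gamma|J|/2$. Now (A.7) proves the bound with $P_n=P[x_1]$. For a monotone wrapper, $\mathcal E_n(P)\ge\mathcal E_n(P_n)$, because the two optimal costs agree.

**Part (b).** We may assume $z_P<z_Q$. Choose

$$0<z_1<z_P<z_2<z_3<z_Q<z_4<c_*.$$

For a small fixed $\epsilon>0$, let $x_0(z)=[c_*-z+\epsilon\,\mathrm{dist}(z,[z_1,z_4])]_+$, with first zero $\bar z$. Define two tent functions:

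- $T_1$ has support $[z_2,\bar z]$ and peak height $z_4-z_2$ at $z_4$;
- $T_2$ has support $[0,z_3]$ and peak height $z_3-z_1$ at $z_1$.

Put $\gamma=n^{-1/2}$ and $x_i=x_0+\gamma T_i$. For large $n$, the kinks of $x_0$ at $z_1$ and $z_4$ outweigh the peaks, so both functions are convex and of the required form.

We have $x_1=c_*-z$ on $[z_1,z_2]$ and $x_2=c_*-z$ on $[z_3,z_4]$. Hence, for small $\epsilon$ and large $n$, $P[x_1]\succeq P$ and $P[x_2]\succeq Q$, and both optimal costs equal $c_*$. The two functions agree at $0$, and their slopes differ by $O(\gamma)$ and stay away from zero on $[0,\bar z]$. So $n\chi^2=O(1)$.

By (A.7) with $J=[z_2,z_3]$, the sum of the two excesses is at least a positive constant times $n^{-1/2}$. Monotonicity transfers this bound to $P$ and $Q$. ∎

### Proof of Theorem 5

Let $\ell_t$ be the loss of threshold $t$ and $\hat C(t)$ its validation average. Put $\nu_n(t)=\sqrt n\{\hat C(t)-C_P(t)\}$. The losses form a uniformly bounded VC-subgraph class. Therefore $E\sup_t\nu_n(t)^2$ is bounded by a universal constant, and $\nu_n$ is asymptotically equicontinuous in the $L^2(P)$ distance between losses (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14).

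THORS omits only the cut $k=0$, so it minimizes $\hat C$ to within $1/n$. For an optimal threshold $t_*$,

$$0\le\sqrt n\{C_P(\hat t)-C^*(P)\}\le\nu_n(t_*)-\nu_n(\hat t)+n^{-1/2}.\tag{A.8}$$

Thus THORS has excess $O(n^{-1/2})$ uniformly over all laws.

If $P$ is regular, consistency and compactness imply that both error rates at $\hat t$ converge in probability to those at $t_*$. Hence $\|\ell_{\hat t}-\ell_{t_*}\|_{L^2(P)}\to0$ in probability. By equicontinuity, the right side of (A.8) tends to zero in probability. The second-moment bound makes it tend to zero in mean, so $\mathcal E_n(P)=o(n^{-1/2})$.

The uniform bound verifies the hypothesis of Theorem 4(a), with $K$ depending on $c_*$. We obtain laws $P_n\succeq P$ with concave ROC curves, optimal cost $c_*$, and $\liminf_n\sqrt n\,\mathcal E_n(P_n)>0$. Since $R_n(P_n)-R_n(P)=\mathcal E_n(P_n)-\mathcal E_n(P)$, the theorem follows. ∎
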